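\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Base Station Location Games in Two Dimensions:\\ Flat Tori and Long Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $K$ base stations competing for locations in a two-dimensional region. Terminals are uniformly distributed and join the closest station, and each station maximizes its uplink throughput in the low-SINR approximation. M\'eriaux, Lasaulce and Kieffer analyzed existence and uniqueness of the Nash equilibrium on a segment, with the stations kept in a prescribed order, and asked for a two-dimensional version. Here a station may move anywhere. On every flat torus, for every path-loss exponent $\alpha\ge2$ and every sufficiently large $K$, we prove that strict pure equilibria exist for all antenna heights. Their number up to symmetry grows at least linearly in $K$. We define an order on nearly hexagonal deployments and show that, for large $K$ and heights bounded by a fixed multiple of the spacing, each order has exactly one equilibrium up to translation and relabeling. For every $K$, a rectangle whose length per station is large compared with its width and the antenna height has exactly $K!$ equilibria. A sufficiently thin triangle has no pure equilibrium when $K$ is large and the height is fixed.
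\end{abstract}

\section{Introduction}

When mobile terminals (MTs) are free to join any base station (BS), the traffic collected at a site depends on the sites chosen by competing operators. BS placement is then a location game. Cellular networks are usually drawn as planar hexagonal grids, and it is natural to ask whether selfish operators would keep such a layout.

The subject goes back to Hotelling~\cite{Hotelling}. For firms that maximize the size of their market, Eaton and Lipsey~\cite{EL} studied many players on a line and in the plane. Okabe and Aoyagi~\cite{OA} showed that the hexagonal and square lattices are equilibria on the infinite plane; see also~\cite{Knoblauch}. Fournier and Scarsini~\cite{FS} proved existence on any network with sufficiently many firms. In a wireless network, a customer is also weighted by a path loss. Altman et al.~\cite{Altman} treated two BSs with association based on the signal to interference plus noise ratio (SINR). M\'eriaux, Lasaulce and Kieffer~\cite{MLK} considered $K$ BSs on a segment with closest-BS association. Their Theorems~1 and~2 concern existence and uniqueness of the Nash equilibrium (NE) when no BS may pass another. Cohen and Peleg~\cite{CP} allowed all moves and general decreasing weights, again on a segment. They proved that there is at most one NE up to relabeling and characterized when it exists.

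The conclusion of~\cite{MLK} asks for an extension to two dimensions, and for a notion of order that ensures uniqueness there. We keep the utility and the uniform MT density of~\cite{MLK}, and place no constraint on deviations. The \emph{contributions} are the following.
\begin{itemize}
\item On every flat torus, which is the usual wrap-around model of a cellular network, a strict pure NE exists for \emph{every} sufficiently large $K$. The threshold depends on the torus and on the path-loss exponent, but not on the height. There are at least $cK$ such equilibria up to symmetry (Sec.~\ref{sec:exi}).
\item Nearly hexagonal deployments on a torus carry a combinatorial order. If $K$ is large and the height is at most a fixed multiple of the spacing, each order has exactly one NE up to translation and relabeling. The meaning of ``nearly'' does not depend on $K$ (Sec.~\ref{sec:mult}).
\item On a rectangle whose length per BS is large compared with its width and the height, the NE exists and is unique up to relabeling, for every $K$ (Sec.~\ref{sec:rect}).
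\item Existence does not extend to all convex regions. It fails on thin triangles when $K$ is large and the height is fixed (Sec.~\ref{sec:tri}).
\end{itemize}

Section~\ref{sec:model} sets up the game. Section~\ref{sec:nash} analyzes it on tori and Section~\ref{sec:bounded} on regions with a boundary. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendix.

\section{Model}\label{sec:model}

We identify the plane with $\C$. The Euclidean scalar product is $\langle\cdot,\cdot\rangle$, the area of a set $S$ is $|S|$, and $B(x,R)$ is the closed disc of center $x$ and radius $R$. The MTs have density one on a region $\Omega$. This region is either a compact convex set with nonempty interior, or a flat torus $\C/\Gamma$, where $\Gamma$ is a lattice. Its distance is denoted by $d$.

\subsection{Base station utility}

For a height $\varepsilon>0$ and a path-loss exponent $\alpha\ge2$, the channel gain at distance $r$ is
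\[
f(r)=(r^2+\varepsilon^2)^{-\alpha/2}.
\]
Given a deployment $\underline x=(x_1,\dots,x_K)$, the cell $S_k$ of BS $k$ is the set of points for which $x_k$ is a closest location. Each BS has its own frequency band. At low SINR, its throughput is approximated by an increasing function of its received power~\cite{MLK}. As in that paper, we take this power as the utility:
\begin{equation}\label{eq:U}
\widehat U_k(\underline x)=\frac1{n_k}\int_{S_k}f\bigl(d(z,x_k)\bigr)\dd z .
\end{equation}
Here $n_k$ is the number of BSs at $x_k$, so BSs at the same location share their cell equally. On a torus we lift the deployment to a $\Gamma$-periodic subset of $\C$. The integral in~\eqref{eq:U} then equals the integral over the planar Voronoi cell of any lift of $x_k$.

\subsection{Definition of the game}

\begin{definition}
The game has players $1,\dots,K$, each with action set $\Omega$, and utilities~\eqref{eq:U}. A deployment is a (pure) NE if no BS gains by moving alone to another point of $\Omega$. It is a strict NE if every such move lowers the utility of the moving BS.
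\end{definition}

This is more demanding than the ordered notion of~\cite{MLK}. In the deployment found there on $[0,L]$, the first BS is at distance at least $\varepsilon\sqrt{2^{2/\alpha}-1}$ from the end, while an inner BS earns $O(1/K)$. For fixed $L$ and $\varepsilon$ and large $K$, an inner BS therefore gains by jumping to the end interval.

\section{Nash equilibrium analysis}\label{sec:nash}

In this section $\Omega=\C/\Gamma$. We write $\omega=e^{i\pi/3}$ and $\Lambda=\Z+\Z\omega$. The Voronoi cell of $0$ in $\Lambda$ is a regular hexagon $H$ of area $A_0=\sqrt3/2$.

\subsection{Existence}\label{sec:exi}

Suppose that the BS at $0$ in the infinite network $\Lambda$ moves to a point $x\notin\Lambda\setminus\{0\}$. Its cell becomes
\[
V(x)=\{z:\ |z-x|\le|z-p|\ \text{ for all }p\in\Lambda\setminus\{0\}\}.
\]
The following inequality takes the place of the concavity used on the segment.

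\begin{lemma}\label{lem:hex}
For every continuous non-increasing $g:[0,\infty)\to[0,\infty)$ and every $x\notin\Lambda$,
\[
\int_{V(x)}g(|z-x|)\dd z\ \le\ \int_H g(|z|)\dd z-\frac{g(1)}{200}\min(|x|^2,1).
\]
\end{lemma}

For constant $g$ and without the last term, this is the equilibrium property of~\cite{OA}. A given torus generally carries no hexagonal lattice with $K$ points, so the lattice has to be deformed. The last term allows this, uniformly in the height.

\begin{lemma}\label{lem:pert}
For every $\alpha\ge2$ there is $\delta_1\in(0,1/5)$ with the following property. Let $\Lambda'=aM\Lambda$, where $a\in\C\setminus\{0\}$ and $M$ is a real-linear map with $\|M-I\|\le\delta_1$. Suppose that $\Gamma\subset\Lambda'$ and that every nonzero vector of $\Gamma$ has length at least $100|a|$. Then placing one BS at each point of $\Lambda'/\Gamma$ is a strict NE for every $\varepsilon>0$.
\end{lemma}

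These lemmas are proved in Appendices~\ref{app:hex} and~\ref{app:pert}. Let $\sigma_1(K)\ge K$ denote the sum of the divisors of $K$.

\begin{theorem}\label{th:exist}
For every $\alpha\ge2$ there is $c(\alpha)>0$, and for every flat torus $\C/\Gamma$ there is $K_0(\alpha,\Gamma)$, such that the following holds for all $K\ge K_0$. There are at least $c(\alpha)\sigma_1(K)$ deployments, no two of them related by an isometry and a relabeling, each of which is a strict NE for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
The shape of a lattice $a(\Z+\Z\tau)$, with $\tau$ in the upper half-plane $\mathbb H$, is the class of $\tau$ in $\mathrm{SL}_2(\Z)\backslash\mathbb H$. Let $\mu$ be the hyperbolic probability measure on this surface. We use the equidistribution of Hecke points~\cite{COU,CU}: for every lattice $\Gamma$ and every continuous compactly supported function $\Phi$, the mean of $\Phi$ over the shapes of the $\sigma_1(K)$ sublattices of $\Gamma$ of index $K$ tends to $\int\Phi\dd\mu$ as $K\to\infty$. The map $\Lambda'\mapsto K\Lambda'$ is a shape-preserving bijection from the lattices containing $\Gamma$ with index $K$ onto these sublattices.

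If $\tau$ is near $\omega$, the real-linear map with $M1=1$ and $M\omega=\tau$ satisfies $\|M-I\|\le\delta_1$. Choose a nonzero $\Phi$ with $0\le\Phi\le1$, supported on such shapes. For large $K$, at least $\frac12\sigma_1(K)\int\Phi\dd\mu$ lattices contain $\Gamma$ with index $K$ and have the form $aM\Lambda$ with $\|M-I\|\le\delta_1$. Since $|a|^2A_0\det M=|\Omega|/K$, Lemma~\ref{lem:pert} applies to all of them once $K$ is large.

If an isometry of the torus carries one of these deployments to another, its linear part preserves $\Gamma$ and carries the first lattice to the second. There are at most $12$ such linear parts, so we may take $c(\alpha)=\frac1{24}\int\Phi\dd\mu$.
\end{proof}

These deployments do not depend on $\varepsilon$. They therefore remain strict equilibria when the BSs have different heights, as long as MTs join the closest location in $\Omega$.

\subsection{Multiplicity of NE}\label{sec:mult}

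By Theorem~\ref{th:exist}, uniqueness up to symmetry fails on a torus. It can be restored by recording which BSs are neighbors, which is also what the order does on a segment. Let $\ell=\sqrt{|\Omega|/K}$ be the nominal spacing. Call a triangle \emph{$\delta$-equilateral} if it is the image of an equilateral triangle under a map $z\mapsto az+b\bar z+c$ with $a\neq0$ and $|b|\le\delta|a|$.

\begin{definition}
A deployment is $\delta$-regular if its lifted BSs are at mutual distances at least $\ell/2$ and every face of their Delaunay tessellation (the dual of the Voronoi diagram) is a $\delta$-equilateral triangle.
\end{definition}

For small $\delta$, all angles lie strictly between $2\pi/7$ and $2\pi/5$, so exactly six triangles meet at each BS. Replacing each triangle by a unit equilateral one gives a complete, simply connected flat surface, that is, the plane triangulated by $\Lambda$. We obtain an orientation-preserving homeomorphism $X:\C\to\C$ which is affine on each triangle of $\Lambda$ and sends $\Lambda$ onto the lifted BSs. Through $X$, the nonzero elements of $\Gamma$ act as orientation-preserving isometries without fixed points, hence as translations. Thus
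\begin{equation}\label{eq:order}
X(z+\phi(\gamma))=X(z)+\gamma\qquad(z\in\C,\ \gamma\in\Gamma)
\end{equation}
for an injective homomorphism $\phi:\Gamma\to\Lambda$ whose image has index $K$.

This homomorphism is determined up to a factor $\omega^j$, and we call its class the \emph{order} of the deployment. It is combinatorial: $\phi(\gamma)$ adds up the steps, in the six directions, along a chain of neighbors that goes around the torus in the class $\gamma$. We extend $\phi$ to a real-linear bijection of $\C$.

\begin{theorem}\label{th:unique}
For every $\alpha\ge2$ and $\beta>0$ there is $\delta_0(\alpha,\beta)>0$ with the following property. Let $0<\delta\le\delta_0$ and $\varepsilon\le\beta\ell$, and let $K$ be large enough that every nonzero vector of $\Gamma$ has length at least $200\ell$. Let $\phi$ be the order of some $\delta$-regular deployment. Then, up to translation and relabeling, exactly one $\delta$-regular deployment of order $\phi$ is an NE. It is the lattice $\phi^{-1}(\Lambda)/\Gamma$, and it is a strict NE.
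\end{theorem}

Appendix~\ref{app:unique} contains the proof. Note that $\delta_0$ depends neither on $K$ nor on the torus. Regularity is a local condition, which lets the size and orientation of the triangles drift across the torus. By the equidistribution theorem used above, $\delta$-regular deployments exist for every fixed $\delta\in(0,\delta_0]$ and all large $K$.

\section{Regions with a boundary}\label{sec:bounded}

\subsection{Determination of the NE on long rectangles}\label{sec:rect}

Let $\Omega=[0,L]\times[-W,W]$, and define the averaged gain
\[
\bar f(t)=\frac1{2W}\int_{-W}^Wf\bigl(\sqrt{t^2+Y^2}\bigr)\dd Y .
\]

\begin{theorem}\label{th:rect}
For every $\alpha\ge2$ there is $C(\alpha)$ such that, whenever $L\ge C(\alpha)K\max(W,\varepsilon)$, the game has exactly $K!$ Nash equilibria, all strict. They are the relabelings of
\[
x_k=\bigl(h+2(k-1)r,\ 0\bigr),\qquad k=1,\dots,K,
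\]
where $(h,r)$ is the unique positive solution of
\begin{equation}\label{eq:rect}
\bar f(h)=\tfrac12\bar f(r),\qquad 2h+2(K-1)r=L .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:rect}. As $W\to0$, \eqref{eq:rect} becomes the system found on the segment in~\cite{MLK,CP}. Under the stated length condition, both theorems of~\cite{MLK} thus hold in a planar region, without any order constraint.

\subsection{Non-existence on thin triangles}\label{sec:tri}

Some restriction on the region is needed.

\begin{proposition}\label{prop:tri}
There is $\theta_0>0$ such that, for all $0<\theta<\theta_0$, $\alpha\ge2$ and $\varepsilon>0$, the game on the triangle $\{(X,Y):0\le X\le1,\ |Y|\le\theta X\}$ has no pure NE once $K$ exceeds a threshold depending on $\theta$, $\alpha$ and $\varepsilon$.
\end{proposition}

The proof, in Appendix~\ref{app:tri}, reduces the game near the tip to the classical game on a line with an increasing density. That such densities obstruct equilibrium goes back to~\cite{EL}.

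\section{Conclusion and perspectives}\label{sec:concl}

The existence theorem of~\cite{MLK} extends, with unrestricted moves, to all flat tori with many BSs and to long rectangles. Uniqueness holds up to relabeling on long rectangles. On tori it holds within each nearly hexagonal order, under the assumptions of Theorem~\ref{th:unique}.

We have not computed $K_0$, $\delta_0$ or $C(\alpha)$. The results do not cover small $K$ on a torus, and they do not classify the equilibria that are far from hexagonal. Existence for many BSs in a square or a disc is not settled here, nor is the case of a non-uniform MT density.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hex}}\label{app:hex}

We use the one-point case of Fejes T\'oth's theorem on sums of moments~\cite{FT,Gruber}: if $Z$ is a convex polygon with at most six sides and $Z^*$ is a regular hexagon of the same area centered at $x$, then $|Z\cap B(x,R)|\le|Z^*\cap B(x,R)|$ for all $R$.

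Every point is within distance $1$ of $\Lambda\setminus\{0\}$, so $V(x)\subset B(x,1)$. With $m_x(R)=|V(x)\cap B(x,R)|$, Fubini's theorem gives
\[
\int_{V(x)}g(|z-x|)\dd z=g(1)|V(x)|+\int_0^1m_x(R)\dd(-g)(R).
\]
It therefore suffices to prove
\[
\text{(a)}\quad |V(x)|\le A_0-\tfrac1{200}\min(|x|^2,1),\qquad\qquad
\text{(b)}\quad m_x(R)\le m_0(R)\ \text{ for all }R .
\]
The hexagon $H=V(0)$ has inradius $1/2$ and circumradius $1/\sqrt3$. Given (a), we only need to check (b) for $1/2\le R\le1/\sqrt3$.

\paragraph{Notation for $|x|<1$.}
By symmetry, assume $x=\xi+\eta\omega$ with $0\le\xi,\eta<1$. Put
\[
s=\xi+\eta,\qquad q=|x|^2=s^2-\xi\eta,\qquad P=1-q,\qquad Q=P-2(1-s)=\xi\eta-(1-s)^2 .
\]
Note that $\xi\eta\le q/3$ and $q\le s^2\le4q/3$. The vertices of $H$ are $v_j=\omega^j(1+\omega)/3$, with indices modulo $6$. The numbers $t_j=2\langle x,v_j\rangle$ are
\[
(t_0,\dots,t_5)=(s,\ \eta,\ -\xi,\ -s,\ -\eta,\ \xi).
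\]
For $p\in\Lambda\setminus\{0\}$, the affine function $L_p(z)=|z-p|^2-|z-x|^2$ is nonnegative on $V(x)$. On the cone $C_j=\{av_{j-1}+bv_j:a,b\ge0\}$ we have
\begin{equation}\label{eq:Lp}
L_{\omega^j}(av_{j-1}+bv_j)=P-a(1-t_{j-1})-b(1-t_j).
\end{equation}
The triangle with vertices $0,v_{j-1},v_j$ has area $A_0/6$. Hence, if $t_{j-1},t_j<1$, the set $V(x)\cap C_j$ lies in the triangle $C_j\cap\{L_{\omega^j}\ge0\}$, of area
\begin{equation}\label{eq:tri}
\frac{A_0}6\cdot\frac{P^2}{(1-t_{j-1})(1-t_j)} .
\end{equation}

\paragraph{Case 1: either $q\le9/16$, or $9/16<q<1$ and $Q\le0$.}
In the first situation $s^2\le3/4$, and in the second $2(1-s)\ge P>0$. So $s<1$ and \eqref{eq:tri} applies to all six cones. Since $C_j$ is the region where $\omega^j$ is the closest of $\omega^0,\dots,\omega^5$, the six triangles make up the Voronoi cell $Z$ of $x$ relative to these six points. It is a convex hexagon containing $V(x)$.

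The numbers $t_0,t_2,t_4$ have sum $0$, second elementary symmetric function $-q$ and product $\xi\eta s$. Thus
\[
\Sigma_\pm:=\sum_{j\text{ even}}\frac1{1\mp t_j}=\frac{3-q}{P\mp\xi\eta s}.
\]
An even and an odd index are adjacent unless they differ by $3$, and $t_{j+3}=-t_j$. Therefore
\[
\sum_{j=0}^5\frac1{(1-t_{j-1})(1-t_j)}=\Sigma_+\Sigma_--\frac{\Sigma_++\Sigma_-}2=\frac{6-2q}{P^2-(\xi\eta s)^2},
\qquad\text{and}\qquad
|Z|=A_0\,\frac{1-q/3}{1-(\xi\eta s/P)^2}.
\]
We claim that $(\xi\eta s/P)^2\le q/4$. If $q\le9/16$, then $q/P\le9/7$, so $(\xi\eta s/P)^2\le4q^3/(27P^2)\le12q/49$. Otherwise $\xi\eta\le(1-s)^2$, so
\[
\frac{\xi\eta s}P=\frac{s\,\xi\eta}{1-s^2+\xi\eta}\le\frac{s(1-s)}2\le\frac18,
\]
and $1/64<q/4$. It follows that $|Z|\le A_0(1-q/12)$, which gives (a). A regular hexagon of area $|Z|$ centered at $x$ fits in $x+H$, so Fejes T\'oth's theorem gives (b).

\paragraph{Case 2: $9/16<q<1$ and $Q>0$.}
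Put $n=(1-\xi)+(1-\eta)=2-s$ and $m=(1-\xi)(1-\eta)$. Then $s>3/4$, $0<n<5/4$ and $m\le n^2/4$. Expanding shows that $P+Q=2m\vartheta$, where $\vartheta=1-(n-1)^2/m$. Hence
\[
0<n\vartheta\le n-\frac{4(n-1)^2}n=8-3n-\frac4n\le8-4\sqrt3<1.072 .
\]
Since $v_0=v_5+v_1$, the set $C_0\cup C_1$ is covered by the two half-strips
\[
\{av_0+bv_5:0\le a\le2,\ b\ge0\},\qquad\{av_0+bv_1:0\le a\le2,\ b\ge0\},
\]
and the cone $C'=\{2v_0+av_5+bv_1:a,b\ge0\}$. We bound the area of $V(x)$ piece by piece.
\begin{itemize}
\item By \eqref{eq:Lp}, the conditions $L_1\ge0$ and $L_\omega\ge0$ cut from the half-strips two trapezoids of total area
\[
\frac{A_0}3(P+Q)\Bigl(\frac1{1-\xi}+\frac1{1-\eta}\Bigr)=\frac23A_0\,n\vartheta<0.7147A_0 .
\]
\item On $C'$ we have $L_{1+\omega}=Q-a(1-\xi)-b(1-\eta)$. Together with \eqref{eq:tri}, this shows that $C'$, $C_2$ and $C_5$ contribute at most
\[
\frac{A_0}6\cdot\frac{Q^2+nP^2}m\le\frac{A_0}6\cdot\frac54\cdot\frac{(P+Q)^2}m\le\frac{5A_0}{24}(n\vartheta)^2<0.2395A_0 .
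\]
\item By \eqref{eq:tri} and $P<7/16$, the cones $C_3$ and $C_4$ contribute at most
\[
\frac{A_0}6\cdot\frac{2P^2}{1+s}\le\frac{7A_0}{192}<0.0365A_0 .
\]
\end{itemize}
Thus $|V(x)|<0.991A_0$, which gives (a).

Some $\omega^j$ makes an angle at most $\pi/6$ with $x$. As $3/4<|x|<1$, it satisfies $|x-\omega^j|^2\le|x|^2-\sqrt3|x|+1<0.52^2$. For $R\ge1/2$, the bisector of $x$ and $\omega^j$ thus passes within $0.52R$ of $x$. It removes from $B(x,R)$ a cap of area at least
\[
\Bigl(\frac\pi3-\frac{\sqrt3}4-0.02\sqrt3\Bigr)R^2>0.579R^2 .
\]
So $m_x(R)<2.57R^2$. On the other hand, $m_0(R)/R^2$ is non-increasing because $H$ is convex and contains $0$. For $R\le1/\sqrt3$ this gives $m_0(R)\ge3A_0R^2>2.59R^2$, and (b) follows.

\paragraph{Case 3: $|x|\ge1$.}
Let $e=x/|x|$. A point $z\in V(x)\cap H$ satisfies $|z-e|\le|z-x|\le|z-\omega^j|$ for all $j$, and the first inequality is strict if $|x|>1$. If $e$ is one of the $\omega^j$, then $|x|>1$ and no such $z$ exists. Otherwise $z$ lies in a fixed sector of angle $\pi/6$ with apex $0$. In both cases $|V(x)\cap H|\le\pi/36$.

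Write $\|z\|$ for the distance from $z$ to $\Lambda$. The set $V(x)\setminus H$ lies in $E=\{z:|z-x|\le\|z\|\}$. The image of $E$ in $\C/\Lambda$ lies in $\{\|z-x\|\le\|z\|\}$. This last set has area $A_0/2$, because $z\mapsto x-z$ exchanges the two distances and ties form a null set.

The preimages in $E$ of a class $z$ lie in $B(x,\|z\|)$ and are at mutual distances at least $1$. Two preimages require $\|z\|\ge1/2$, which holds on a set of area $A_0-\pi/4$. Three require $\|z\|\ge1/\sqrt3$, which holds on a null set. Therefore
\[
|V(x)|\le\frac\pi{36}+\frac{A_0}2+A_0-\frac\pi4<0.61<\frac\pi4=m_0(1/2).
\]
This gives both (a) and (b). \qed

\subsection{Proof of Lemma~\ref{lem:pert}}\label{app:pert}

A similarity of the plane only rescales $\varepsilon$ and multiplies all utilities by one constant, so we may take $a=1$. Let $\delta=\|M-I\|$ be small. All constants below depend only on $\alpha$.

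\paragraph{The infinite network.}
Let $V_M(x)$ be the cell of $Mx$ relative to $M(\Lambda\setminus\{0\})$. Put
\[
g(r)=\frac{f(\max(r,1/4))}{f(1)},\qquad u_M(x)=\int_{V_M(x)}g(|z-Mx|)\dd z,\qquad E_M=u_M-u_I .
\]
The function $g$ is bounded and Lipschitz on $[0,2]$, and each of its derivatives is bounded on $(1/4,2]$. These bounds are uniform in $\varepsilon>0$.

First, $|E_M(x)|\le C\delta$ for all $x\notin\Lambda\setminus\{0\}$. Indeed, $M^{-1}V_M(x)$ is contained in $B(x,2)$, and in this disc it is cut out by the inequalities
\[
\Bigl\langle z-\frac{x+p}2,\ M^{\mathsf T}M(p-x)\Bigr\rangle\le0,\qquad p\in\Lambda\setminus\{0\},\quad|p-x|\le5 .
\]
There are boundedly many of them. Compared with $M=I$, each boundary line is rotated about $(x+p)/2$ by an angle $O(\delta)$, however close $x$ is to $p$. So $M^{-1}V_M(x)$ and $V(x)$ differ by a set of area $O(\delta)$. The substitution $z\mapsto Mz$ also changes the integrand and the area element by $O(\delta)$.

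Second, fix a small absolute constant $r_0>0$. For $|x|\le r_0$ and $M$ near $I$, the cell $V_M(x)$ is a hexagon which contains $B(Mx,1/3)$ and whose vertices depend smoothly on $(M,x)$. In polar coordinates about $Mx$, $u_M(x)$ is a sum of six angular integrals of $\int_0^\rho g(r)r\dd r$, with $1/3\le\rho\le2$. Its third derivatives in $(M,x)$ are therefore bounded uniformly in $\varepsilon$, and $\|\nabla_x^2E_M\|\le C\delta$. Since $E_M$ is even in $x$, we get $|E_M(x)-E_M(0)|\le C\delta|x|^2$ for $|x|\le r_0$.

Together, these bounds give $|E_M(x)-E_M(0)|\le C'\delta\min(|x|^2,1)$. If $\delta_1$ is small enough, Lemma~\ref{lem:hex} yields
\[
u_M(x)\le u_M(0)-\tfrac1{400}\min(|x|^2,1)\qquad(x\notin\Lambda).
\]
The function $f-f(1)g$ is nonnegative and vanishes beyond $1/4$. As $V_M(0)\supset B(0,1/4)$, its integral over the cell is largest at $x=0$. Hence a move from $0$ to $Mx$ lowers the true utility by at least $f(1)\min(|x|^2,1)/400$.

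A move to an occupied point $p$ earns half of the integral over the cell of $p$. This is the mean of the limits, as $t\downarrow0$, of the utilities at $p+t$ and $p-t$. Such a move therefore loses at least $f(1)/400$.

\paragraph{The torus.}
By translation, it suffices to consider a move of the BS at $0$. Lift its new location to a point $y$ for which $0$ is a closest point of $\Gamma$. All points of $\Gamma\setminus\{0\}$ and of $(y+\Gamma)\setminus\{y\}$ are at distance at least $50$ from $y$. Within that distance, the lifted deployment agrees with the infinite network in which only one BS has moved. The cell of $y$ in the latter lies in $B(y,3)$, so the two cells coincide and the preceding bounds apply. \qed

\subsection{Proof of Theorem~\ref{th:unique}}\label{app:unique}

Let $X$ describe a $\delta$-regular deployment of order $\phi$. Write $\phi^{-1}(z)=az+b\bar z$ and $X=\phi^{-1}+u$. By \eqref{eq:order}, $u$ is $\phi(\Gamma)$-periodic.

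\paragraph{Step 1: the lattice is an NE of order $\phi$.}
We recall the argument for Gr\"otzsch's classical principle that affine maps have the least distortion. On each triangle, $|\partial_{\bar z}X|\le\delta|\partial_zX|$. The functions $\partial_zu$ and $\partial_{\bar z}u$ have mean zero, and by Parseval's identity they have the same mean square modulus $N$. Averaging gives $|b|^2+N\le\delta^2(|a|^2+N)$, so $|b|\le\delta|a|$.

Since $(|a|^2-|b|^2)A_0=\ell^2$, we have $\ell\le|a|\le2\ell$ for small $\delta$. The images under $\phi^{-1}$ of the triangles of $\Lambda$ are $\delta$-equilateral and acute, hence Delaunay. Thus $\phi^{-1}(\Lambda)/\Gamma$ is $\delta$-regular of order $\phi$. If $\delta\le\delta_1$, it is a strict NE by Lemma~\ref{lem:pert}.

Moreover $|\phi^{-1}(\omega^j)|\le4\ell$, so $\omega^j\notin\phi(\Gamma)$. Hence in the deployment $X$ no BS is a neighbor of one of its own lifts.

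\paragraph{Step 2: linearization at one BS.}
Let $\mathcal U(x,d)$ be the integral of $f(|z-x|)$ over the cell of $x$ relative to six points $d=(d_0,\dots,d_5)$, for $x$ near $0$ and $d_j$ near $\omega^j$. Put $F(d)=\nabla_x\mathcal U(0,d)\in\C$. Moving $d_j$ by $v$ displaces a point $z$ of the corresponding side $\mathcal E_j$ outward by $\langle d_j-z,v\rangle/|d_j-x|$, to first order. So
\[
G_j:=\nabla_{d_j}\mathcal U=\int_{\mathcal E_j}f(|z-x|)\frac{d_j-z}{|d_j-x|}\,|\mathrm dz| .
\]
By translation invariance, $F=-\sum_jG_j$ at $x=0$. In particular $F$ is smooth in $(d,\varepsilon)$, including at $\varepsilon=0$.

We compute $\partial G_0/\partial x$ at $x=0$ and $d_j=\omega^j$. Put $e=(1-x)/|1-x|$, and parametrize $\mathcal E_0$ by $z=(1+x)/2+ies$ with $s_-\le s\le s_+$. Then
\[
G_0=\int_{s_-}^{s_+}\Bigl(\frac e2-\frac{ies}{|1-x|}\Bigr)f\Bigl(\sqrt{\tfrac14|1-x|^2+s^2}\Bigr)\dd s .
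\]
Let $w=1/(2\sqrt3)$. By \eqref{eq:Lp}, the endpoints of $\mathcal E_0$ are $(1-|x|^2)v/(1-2\langle x,v\rangle)$ with $v=\frac12\pm iw$. Put $f_0=f(1/\sqrt3)$, $r(s)=\sqrt{1/4+s^2}$ and $\psi(s)=-f'(r(s))/r(s)>0$.
\begin{itemize}
\item For real $x=t$, we have $e=1$ and $s_\pm=\pm w(1+t)$. The derivative of $G_0$ at $t=0$ is the real number
\[
A=wf_0+\frac18\int_{-w}^w\psi(s)\dd s .
\]
\item For $x=it$, we have $e=1-it+O(t^2)$, $|1-x|=1+O(t^2)$ and $s_\pm=\pm w-t/3+O(t^2)$. The derivative of $G_0$ at $t=0$ is $iB$, where, after an integration by parts,
\[
B=-\frac12\int_{-w}^wf(r(s))\dd s+\frac23wf_0=-\frac13wf_0-\frac12\int_{-w}^ws^2\psi(s)\dd s .
\]
\end{itemize}
Hence $B<0$ and, since $w^2=1/12$,
\[
A+3B=\frac32\int_{-w}^w(w^2-s^2)\psi(s)\dd s>0 .
\]
It follows that $A+B>0$ and
\begin{equation}\label{eq:kappa}
0<\kappa:=\frac{A-B}{A+B}=2-\frac{A+3B}{A+B}<2 .
\end{equation}
By the symmetry of second derivatives and rotation invariance, the derivative of $F$ with respect to $d_j$ at the regular hexagon is
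\begin{equation}\label{eq:DF}
v\longmapsto\frac{A+B}2\bigl(v+\kappa\,\omega^{2j}\,\bar v\bigr).
\end{equation}
For heights in the compact interval $[0,2\beta]$, we have $\kappa\le\kappa_0<2$, and $A+B$ is bounded below by a positive constant. The second derivatives of $F$ are also bounded near the regular hexagon. These bounds, and the constants below, depend only on $\alpha$ and $\beta$.

\paragraph{Step 3: an inequality at each BS.}
Suppose that $X$ is an NE. For $p\in\Lambda$ put
\[
d_j=X(p+\omega^j)-X(p),\qquad D_j(p)=d_j+d_{j+3}=u(p+\omega^j)+u(p-\omega^j)-2u(p).
\]
Regularity gives $d_j/d_0=\omega^j+O(\delta)$. Dividing the plane by $d_0$ changes the height to $\varepsilon/|d_0|\le2\beta$. For this height, the equilibrium condition at $X(p)$ gives $F(d/d_0)=0$.

The configuration $d_j^*=d_j-D_j(p)/2$ is centrally symmetric, so also $F(d^*/d_0)=0$. The segment from $d^*/d_0$ to $d/d_0$ stays within $O(\delta)$ of the regular hexagon. Integrating the derivative of $F$ along it and using \eqref{eq:DF}, we obtain
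\begin{equation}\label{eq:cordes}
\Bigl|\sum_{j=0}^2D_j(p)\Bigr|\le\kappa_0\Bigl|\sum_{j=0}^2\omega^{-2j}D_j(p)\Bigr|+C\delta\sum_{j=0}^2|D_j(p)| .
\end{equation}
The local orientation and scale of the network do not appear in this inequality.

\paragraph{Step 4: summation over the torus.}
We compare \eqref{eq:cordes} with the Laplacian, following an idea of Cordes~\cite{Cordes} for elliptic equations. Let $\Delta u=D_0+D_1+D_2$, and let $\|\cdot\|_2$ be the $\ell^2$ norm on the finite group $\Lambda/\phi(\Gamma)$. At a character $\chi$ of this group, the Fourier coefficient of $D_j$ is $-\lambda_j\hat u(\chi)$, where $\lambda_j=|1-\chi(\omega^j)|^2$. In particular $\|D_j\|_2\le\|\Delta u\|_2$.

Since $\omega^2=\omega-1$, the numbers $\lambda_0,\lambda_1,\lambda_2$ are the squared side lengths of the triangle with vertices $1,\chi(1),\chi(\omega)$. Heron's formula gives $\sum_j\lambda_j^2\le2\sum_{i<j}\lambda_i\lambda_j$. Therefore
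\[
\Bigl|\sum_j\omega^{-2j}\lambda_j\Bigr|^2=\sum_j\lambda_j^2-\sum_{i<j}\lambda_i\lambda_j\le\frac14\Bigl(\sum_j\lambda_j\Bigr)^2 .
\]
By Parseval's identity, $\|\sum_j\omega^{-2j}D_j\|_2\le\frac12\|\Delta u\|_2$. Taking norms in \eqref{eq:cordes} gives
\[
\|\Delta u\|_2\le\Bigl(\frac{\kappa_0}2+3C\delta\Bigr)\|\Delta u\|_2 .
\]
As $\kappa_0<2$, the factor is less than $1$ when $\delta_0$ is small. Then $\Delta u=0$. Since $\sum_j\lambda_j>0$ for every nontrivial character, $u$ is constant. So the deployment is a translate of $\phi^{-1}(\Lambda)/\Gamma$. \qed

\subsection{Proof of Theorem~\ref{th:rect}}\label{app:rect}

Rescale so that $\max(W,\varepsilon)=1$, divide all utilities by $2W$, and put $D=L/K$. Constants depend only on $\alpha$, and $D$ is assumed large. Write $x_k=(a_k,y_k)$.

A BS at ordinate $y$ serving the whole strip $\R\times[-W,W]$ would earn
\[
J(y)=\frac1{2W}\int_{-W}^W\varphi(Y-y)\dd Y,\qquad
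\varphi(v)=\int_\R f\bigl(\sqrt{X^2+v^2}\bigr)\dd X=c_\alpha(\varepsilon^2+v^2)^{(1-\alpha)/2}.
\]
The function $J$ is even. Since $-\varphi'(v)\ge cv$ on $[0,2]$,
\begin{equation}\label{eq:J}
J'(y)=\frac{\varphi(W+y)-\varphi(W-y)}{2W}\le-cy\qquad(0\le y\le W).
\end{equation}
Call $J(0)-\widehat U_k$ the \emph{loss} of BS $k$. It is at least the normalized integral of its gain over the part of the strip that it does not serve.

\paragraph{Step 1: separation.}
The abscissas of $K-1$ BSs leave a free interval of length at least $D$ in $[0,L]$. By moving to its midpoint on the axis, the remaining BS serves all points within horizontal distance $D/8$. So every BS can secure a loss of at most $CD^{1-\alpha}$.

Suppose that two abscissas differ by $t$. If $t\ge2$, each of the two BSs serves no point beyond the abscissa of the other. Its loss is then at least
\[
\int_t^\infty(X^2+5)^{-\alpha/2}\dd X\ge c(1+t)^{1-\alpha}.
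\]
The same bound holds for a BS at any distance $t\ge0$ from an end of the rectangle.

If $t<2$, consider the piece of strip of length $2$ centered at the abscissa of one of the two BSs. Both gains are at least $c$ on it, and one of the two BSs gets at most half of it. That BS has a loss of at least $c$. If the BS at the center is on the axis, then by central symmetry the \emph{other} BS gets at most half.

Consequently there is $c_1\in(0,1/3)$ with two properties.
\begin{enumerate}
\item[(i)] At an NE, the abscissas are at distance at least $c_1D$ from each other and from $0$ and $L$.
\item[(ii)] Against opponents on the axis, any location whose abscissa is less than $c_1D$ from one of theirs, or from $0$ or $L$, is strictly worse than the secured location. The other locations form a compact set on which the utility is continuous, so a best response exists.
\end{enumerate}

\paragraph{Step 2: reduction to the axis.}
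Consider any deployment separated as in (i). Within the strip, the bisector of two BSs stays within $O(1/D)$ of their mean abscissa. So each cell is determined by the adjacent BSs or ends, and $\widehat U_k=J(y_k)-T_--T_+$. Each of $T_\pm$ has the form
\[
\frac1{2W}\int_{-W}^W\int_{b(Y)}^\infty f\bigl(\sqrt{X^2+(Y-y_k)^2}\bigr)\dd X\dd Y .
\]
For an end at distance $t$ we have $b=t$. For a neighbor at horizontal distance $t$ and ordinate $y'$ we have
\[
b(Y)=\frac t2+\frac{(y_k-y')(2Y-y_k-y')}{2t}.
\]
The terms $T_\pm$ are invariant under $(y_k,y')\mapsto(-y_k,-y')$, so $\partial T_\pm/\partial y_k$ vanishes at $y_k=y'=0$. As $t\ge c_1D$, differentiation shows that their second derivatives in $(y_k,y')$ are $O(1/D)$. Hence
\[
\frac{\partial\widehat U_k}{\partial y_k}=J'(y_k)+O\Bigl(\frac{\max_j|y_j|}D\Bigr).
\]
By \eqref{eq:J}, a BS with $|y_k|=\max_j|y_j|>0$ gains by moving toward the axis. In particular, every NE lies on the axis.

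\paragraph{Step 3: the game on the axis.}
This step is the one-dimensional analysis of~\cite{MLK,CP}, applied to $\bar f$. Put $T(\rho)=\int_\rho^\infty\bar f$, a strictly decreasing and strictly convex function. A BS whose cell extends by $\rho_-$ to the left and $\rho_+$ to the right has loss $T(\rho_-)+T(\rho_+)$. For $K=1$ this is smallest exactly at $L/2$. For $K\ge2$, the first-order conditions say that all gaps have the same length $2r$ and that both end intervals have the length $h$ given by $\bar f(h)=\bar f(r)/2$. So every NE satisfies \eqref{eq:rect}.

We have $(t^2+2)^{-\alpha/2}\le\bar f(t)\le t^{-\alpha}$. The first equation of \eqref{eq:rect} therefore defines $h$ as a continuous increasing function of $r\ge0$, with $r<h\le2^{1/\alpha}\sqrt{r^2+2}$. For large $D$, the second equation then has exactly one positive solution. It satisfies $h<1.44r$ and $r\ge D/3$.

It remains to check that this deployment is a strict NE. Each BS has a loss of at most $2T(r)$. By (ii) and Step~2, it has a best response, and all its best responses are unoccupied points of the axis. There are three possibilities.
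\begin{itemize}
\item Between its present neighbors (or ends), its loss is strictly convex, and the present location is the only minimum.
\item In another gap, $\rho_-+\rho_+=r$. The loss is at least $2T(r/2)>2T(r)$.
\item In another end interval, up to symmetry $\rho_-+2\rho_+=h$, so $\min(\rho_-,\rho_+)\le h/3<0.48r$. The loss exceeds $T(0.48r)$. As $D\to\infty$, the ratio $T(0.48r)/T(r)$ tends to $0.48^{1-\alpha}>2$, uniformly in $K$, $W$ and $\varepsilon$.
\end{itemize}
So the present location is the unique best response. \qed

\subsection{Proof of Proposition~\ref{prop:tri}}\label{app:tri}

Call $|S_k|/n_k$ the \emph{share} of BS $k$. Fix $\theta$, $\alpha$ and $\varepsilon$, and consider equilibria with $K\to\infty$. The poorest BS earns $O(1/K)$. Moving to a point at distance $\rho$ from the nearest BS would earn at least $c\rho^2$, with $c>0$ independent of $K$. So the largest distance from a point of $\Omega$ to its nearest BS tends to $0$, and this remains true after any one BS is deleted. Hence $f=(1+o(1))f(0)$ on every cell, before or after a unilateral move. No BS can therefore multiply its share by more than $1+o(1)$.

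Suppose that the proposition is false. Then there are $\theta_n\to0$, $K_n\to\infty$ and deployments in which no BS can multiply its share by more than $1+1/n$. Dilate the $n$-th triangle so that the smallest share is $\theta_n$, and measure areas in units of $\theta_n$. The smallest share is now $1$, the part $X\le t$ has area $t^2$, and the triangle has length at least $\sqrt{K_n}$.

Let $a_1\le a_2\le\cdots$ be the abscissas of the BSs. Suppose that an open interval of length $\lambda$ on the axis of the triangle contains none of them. A BS moving to its midpoint serves a similar triangle of length $\lambda/8$ with its tip there, so its share is at least $\lambda^2/64$. Applying this to the BS with share $1$ gives $\lambda<12$. Hence $a_j\le12j$, and along a subsequence $a_j\to\xi_j$ for every $j$.

BSs with bounded abscissas have ordinates $O(\theta_n)$. If two such abscissas stay apart, the bisector within the triangle lies within $o(1)$ of their mean. For fixed $j$ and large $n$, some BS has its abscissa in $[a_j+1,a_j+13]$. So the first $j$ BSs serve nothing beyond $a_j+13$, and $j\le(\xi_j+13)^2$. Thus $\xi_j\to\infty$.

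Let $\xi<\xi'$ be the two smallest values among the $\xi_j$, and put $m=(\xi+\xi')/2$. Finitely many BSs have limit $\xi$, and their total share tends to $m^2$.
\begin{itemize}
\item If there is only one, it can move just to the left of $\xi'$ and obtain a share arbitrarily close to $\xi'^2>m^2$.
\item If there are several, one of them has share at most $m^2/2+o(1)$. Just to the left of $\xi'$ it can obtain nearly $\xi'^2-m^2$. If $\xi>0$, it can obtain nearly $\xi^2$ just to the left of $\xi$. Since $\xi^2+(\xi'^2-m^2)>m^2$, one of these two values exceeds $m^2/2$.
\end{itemize}
In both cases some BS multiplies its share by a fixed factor larger than $1$ for all large $n$, a contradiction. \qed

\end{document}
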